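# A Square-Root Depth Law for Trained Binding

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive role-binding turns a parse tree into one unit vector by binding each child to a role and pooling the results. Lo showed that, for random codes with uniform pooling, swapping two words in a $b$-ary tree of depth $D$ changes the cosine by $2b^{-D}$. Dimension $N$ then resolves only $\Theta(\log N)$ levels. We determine how far this can be improved when the fillers, the role matrices and content-dependent scalar pooling weights are all free. For every fixed vocabulary, the best worst-case swap margin is
$$b^{-(2+o(1))\sqrt{D/(b-1)}}.$$
*Ceiling:* no such code does better, in any dimension, with no assumption on norms, continuity or precision. *Construction:* sign roles and nearly uniform weights attain the bound, so the resolvable depth is $\Theta(\log^2N)$, and we find its leading constant. *Width:* if each node may also add an arbitrary nonlinear correction of rank $r$, the law holds with $b-1+r$ in place of $b-1$. A margin independent of depth therefore requires rank linear in $D$.

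## 1 Introduction

A dual encoder compares an image and a caption through one inner product of unit vectors. It can tell "a red car and a blue dog" from the caption with the colors exchanged only as far as its text encoder separates the two. This is the problem of *binding*, and nesting makes it harder because an edit must survive every pooling step on its way to the root.

Lo [1] quantified the loss for the classical role–filler recursion [3, 4]. With random fillers, sign roles and uniform pooling, and in the absence of crosstalk, each level divides the margin by $b$. The swap margin $2b^{-D}$ meets a noise floor of order $N^{-1/2}$ at depth $D_0+O(1)$, where
$$D_0=\frac{\log N}{2\log b}.$$
The discussion in [1] presents this ceiling as one that training cannot remove. Its theorems, however, concern an untrained code. A trained code could correlate its slots, amplify an edit by cancellation, or choose pooling weights according to content, as attention does.

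This leaves two questions: whether any ceiling survives training, and whether it is the same ceiling. We allow all three freedoms and find the optimum.

- **A ceiling that holds for every training procedure** (§3). Every code in the class has a swap whose margin is at most $b^{-(2-o(1))\sqrt{D/(b-1)}}$. A vocabulary of two words is enough to force this.
- **A code that meets the ceiling** (§4). It keeps sign roles and changes the pooling weights by a relative amount $O(D^{-1/2})$. The optimal resolvable depth is $(1+o(1))\frac{b-1}{4}D_0^2$. A variant separates every constituent and lets the weights be computed from noisy inputs.
- **The dependence on width and vocabulary** (§4). Both bounds extend to nonlinear corrections of any rank. We also determine the replace margin for every vocabulary size.

Section 5 shows that the dependence of the weights on content matters: with constant weights, orthogonal roles and centered fillers, the geometric law is optimal. The appendices contain complete proofs.

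## 2 Setup

Fix $b\ge2$ and a vocabulary $\{0,\dots,Q-1\}$ with $Q\ge2$. A *caption* $T$ puts a word on each leaf of the full $b$-ary tree of depth $D$. Its restriction to the leaves below a node $v$ is the *phrase* at $v$. The children of $v$ are $vj$ for $j\in[b]=\{0,\dots,b-1\}$. Depth is counted from the root and height from the leaves.

**Definition 2.1 (Gated code).** A *gated code of rank $r$* gives each leaf a vector in $\mathbb R^N$ that depends on the leaf and its word. It gives each internal node the vector
$$z_v=\sum_{j\in[b]}\alpha_{v,j}\,A_{v,j}\,z_{vj}+u_v. \tag{1}$$
The *roles* $A_{v,j}$ are fixed matrices. The *correction* $u_v$ lies in a fixed subspace $U_v$ of dimension at most $r$. The real *weights* $\alpha_{v,j}$ and the correction are arbitrary functions of the phrase at $v$. The root vector $y(T)$ must be a unit vector for every $T$. The *width* of the code is
$$w=b-1+r.$$

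Normalization can be absorbed into the weights and the correction. Rank zero therefore contains the codes of [1], tensor-product and holographic codes, and single-head attention pooling with any scoring network. Rank $r$ adds a residual network with $r$ units in its last hidden layer. The width counts the free parameters at one node, up to scale.

A *swap* exchanges two unequal words of a caption, and a *replacement* changes one word. Define
$$m_{\rm swap}=\min_{T,\ T'\text{ a swap of }T}\bigl(1-\langle y(T),y(T')\rangle\bigr),$$
and define $m_{\rm rep}$ in the same way. These are the edit margins of [1], minimized over captions as in that paper's retrieval axiom. Let $m^*_{\rm swap}$ and $m^*_{\rm rep}$ be their suprema over all gated codes of rank $r$ in all dimensions.

Constants $c,C$ and those in $O(\cdot)$ depend only on $b$.

## 3 The depth ceiling of trained binding

The contraction lemma of [1] assumes that the slots are nearly orthogonal. Our replacement assumes only that they are independent. Once a few independent copies have been projected out, the slots share about one unit of squared norm, however the weights are chosen.

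**Lemma 3.1 (One-level contraction; Appendix A.1).** Let $U\subseteq\mathbb R^N$ be a subspace. Let $\zeta_{j,a}$, for $j\in[b]$ and $1\le a\le t$, be independent, finitely supported random vectors whose laws depend only on $j$. Put
$$F=U+\operatorname{span}\{\zeta_{j,1}:j\in[b]\},\qquad G_j=U+\operatorname{span}\{\zeta_{i,a}:(i,a)\ne(j,1)\},$$
$$\Gamma=\max_{y\in F,\ \|y\|\le1}\ \sum_{j\in[b]}\operatorname{dist}(y,G_j)^2 .$$
Then $\mathbb E\ln\max(1,\Gamma)\le\frac32(b^2/t)^{1/3}$.

The trivial bound is $\Gamma\le b$. The lemma improves it to nearly $1$, even when $y$ is a tiny difference of huge, almost parallel vectors.

**Theorem 3.2 (Ceiling; Appendix A.3).** Put
$$\kappa_{\rm swap}=2\sqrt{D/w},\qquad \kappa_{\rm rep}=\min\Bigl\{D,\ 2\sqrt{(\log_bQ)/w}\Bigr\}.$$
For either type of edit, every gated code in every dimension satisfies
$$m\le b^{-\kappa+C(1+\kappa^{4/5})}.$$

The square root comes from a volume count. Fix a caption outside one node of depth $K$ and vary the phrase at that node. The ancestor at depth $k$ can move the root in $w$ new directions. On a suitable path, Lemma 3.1 limits this movement to about $b^{-k/2}$. At resolution $b^{-K/2}$, the number of distinguishable root vectors is thus about
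$$\prod_{k<K}\bigl(b^{(K-k)/2}\bigr)^{w}\approx b^{wK^2/4}.$$
There are $b^{D-K}$ phrases consisting of a single $1$ among $0$s, and any two differ by a swap. Two of them must nearly collide once $D-K$ exceeds about $wK^2/4$.

The bound applies whatever the image encoder is. By Cauchy–Schwarz, no unit image vector scores the two colliding captions more than $\sqrt{2m_{\rm swap}}$ apart.

*Scope.* The weights must depend only on the phrase below them. If they could read the whole caption, they could produce any unit vector in the span of the leaves, and the code would be a lookup table. The swap bound also needs repeated words, since for distinct words the sign of the permutation detects every swap.

## 4 What pooling weights can buy

The volume count suggests a construction. We compute a checksum of about $D$ digits that detects every edit, and write it into the weights near the root. A node at depth $k$ holds $w\lfloor(K-k)/2\rfloor$ digits of its own checksum.

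**Theorem 4.1 (Construction; Appendix B).** Let $1\le K\le D$, and suppose that
$$w\lfloor K^2/4\rfloor\ge D+\lceil\log_2Q\rceil .$$
There is a gated code of rank $r$, in dimension at most $(2+rK)(2b-2)^K$, with
$$m_{\rm swap},\ m_{\rm rep}\ \ge\ \frac{b^{-K}}{128\,bK^2}.$$
It has the following properties.

1. Each role is coordinatewise multiplication by a sign vector that depends only on the level and slot.
2. Every $z_v$ is a unit vector, and the weights at a node are within a factor $1\pm\frac1{2K}$ of a common positive value.
3. The weights and correction at a node are functions of its level and its children's vectors.

For $m_{\rm rep}$ alone, it suffices that $w\lfloor K^2/4\rfloor\ge\lceil\log_bQ\rceil$.

Even for the vocabulary size $Q=b^D+1$ used in [1], the margin is $b^{-O(\sqrt D)}$. Together, the two theorems determine the leading term of the exponent.

**Corollary 4.2 (Square-root law; Appendix B.4).** Uniformly in $r$, if $\log_2Q\le D^{9/10}$ then
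$$\log_b\frac1{m^*_{\rm swap}}=2\sqrt{D/w}+O\bigl(1+(D/w)^{2/5}\bigr).$$
For every $Q$,
$$\log_b\frac1{m^*_{\rm rep}}=\kappa_{\rm rep}+O\bigl(1+\kappa_{\rm rep}^{4/5}\bigr).$$

For a fixed vocabulary, the optimal swap margin therefore stays bounded away from zero exactly when $w=\Omega(D)$. The exponent in Lo's replace law $b^{-D}$ becomes optimal only when $\log_bQ$ reaches about $wD^2/4$.

**Corollary 4.3 (Resolvable depth; Appendix B.4).** Fix $b,r,Q$ and $\nu>0$. Let $D^*(N)$ be the largest depth at which some gated code in $\mathbb R^N$ has $m_{\rm swap}>\nu/\sqrt N$. As $N\to\infty$,
$$D^*(N)=\Bigl(\frac w4+o(1)\Bigr)\Bigl(\frac{\log N}{2\log b}\Bigr)^2 .$$

Below its top $K$ levels, the code of Theorem 4.1 stores checksums at high precision. This can be avoided if the roles need not be sign vectors.

**Proposition 4.4 (Stable version; Appendix C).** Let $Q=2$, $r=0$ and $(b-1)\lfloor K^2/4\rfloor\ge D+K$. There is a gated code in dimension $b^K$, using unit vectors and the same $b$ zero–one role matrices at every level, with the following property. At every node, phrases with different checksums have vectors at distance at least $cb^{-K/2}/K^2$. In particular, every constituent has swap and replace margins $\Omega(b^{-K}/K^4)$.

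In this code the pooling weights, before normalization, depend only on the checksums of the children and on the level. They can be recovered by nearest-neighbor decoding when each child is perturbed by less than half the stated distance.

## 5 What does not improve the law

Under a centering condition, training only the fillers, orthogonal roles and constant weights leaves the geometric law intact.

**Proposition 5.1 (Constant weights; Appendix D).** Let each $z_v$ be the normalization of a nonzero sum $\sum_ja_{v,j}A_{v,j}z_{vj}$, with constants $a_{v,j}$ and orthogonal matrices $A_{v,j}$. Suppose that the fillers at each leaf are unit vectors whose convex hull contains $0$. Then
$$m_{\rm rep}\le\frac Q{Q-1}\,b^{-D},\qquad m_{\rm swap}\le2b^{1-D}.$$
The first bound is attained.

No bound on crosstalk is needed. For this subclass, the conclusion of [1] does hold after any training.

## 6 Related work

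The closest work is Lo [1], which builds on the ideal-encoder viewpoint of Kang et al. [2]. We take from [1] the tree model, the edit margins and the noise floor. The role–filler recursion goes back to Smolensky [3] and Plate [4]. Capacity analyses of random codes include Frady et al. [5] and Clarkson et al. [6], the latter proving exponential loss under iterated sign bundling. Pence et al. [7] design a different binding operation for deep structures and analyze retrieval with random fillers. These analyses do not optimize an edit margin over trained codes.

Related collapse results restrict the network in other ways. Hahn [8] bounds the influence of one token on a soft-attention transformer with fixed parameters. The over-squashing bound of Barbero et al. [9] treats attention weights as independent of the input. Alon and Yahav [10] count the bits in a hidden state. Davidson and Dym [11] show that separation by sum-based graph networks with random parameters worsens with depth. Theorem 3.2 concerns a different architecture, and leaves its parameters, weights, precision and dimension unrestricted.

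Several ingredients are classical. Our checksum is a polynomial version of Hamming's syndrome [12]. Geometrically shrinking axes giving metric entropy of order $\log^2(1/\varepsilon)$ is familiar from Kolmogorov and Tikhomirov [13]. Lemma 3.1 is in the spirit of removing correlations by conditioning on a few samples [14], and uses the leave-one-out normals of random matrix theory [15]. We are not aware of an earlier form of the lemma or of the square-root law.

## 7 Discussion

**What the results support.** A depth ceiling survives arbitrary training of a gated code. Once pooling weights depend on content, that ceiling is quadratic in $\log N$. For fixed $b$, the leading term of the optimal exponent depends on the architecture only through the ratio $D/w$. Extra linear dimensions cannot replace nonlinear width.

**Limitations.** The law is asymptotic, and we claim no numerical gain at $N=512$. It concerns the worst edit, and we do not claim that gradient descent finds the construction. Full-width nonlinear layers, coordinatewise gates and mixed attention heads are not covered at small rank. For uniform pooling with uncentered trained fillers, the optimum lies between the geometric law and Theorem 3.2, and we have not determined it.

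# Appendix

## A The ceiling

Write $P_H$ for the orthogonal projection onto a subspace $H$.

### A.1 Proof of Lemma 3.1

For $\mathbf a\in\{1,\dots,t\}^{b}$, define $F(\mathbf a)$ and $\Gamma(\mathbf a)$ as in the lemma, with $\zeta_{j,a_j}$ playing the part of $\zeta_{j,1}$. By exchangeability, each $\Gamma(\mathbf a)$ has the law of $\Gamma$. It therefore suffices to fix all the vectors and prove the bound for uniformly random $\mathbf a$.

Let $G_{j,a}$ be spanned by $U$ and the $bt-1$ vectors with index other than $(j,a)$. Let $n_{j,a}$ be the normalized component of $\zeta_{j,a}$ orthogonal to $G_{j,a}$, or $0$ if that component vanishes. For $y\in F(\mathbf a)$,
$$\operatorname{dist}(y,G_{j,a_j})=|\langle y,n_{j,a_j}\rangle|,\qquad \langle y,n_{j,a}\rangle=0\quad(a\ne a_j). \tag{2}$$
The first identity holds because $y\in G_{j,a_j}+\mathbb R\zeta_{j,a_j}$. The second holds because $F(\mathbf a)\subseteq G_{j,a}$ when $a\ne a_j$.

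Put
$$S=\sum_{j,a}n_{j,a}n_{j,a}^{\top},\qquad \lambda=(bt)^{1/3},\qquad B=(I+S/\lambda)^{-1},$$
$$\xi(\mathbf a)=\Bigl(\sum_{i\ne j}\langle n_{i,a_i},Bn_{j,a_j}\rangle^2\Bigr)^{1/2}.$$
Take $y$ attaining $\Gamma=\Gamma(\mathbf a)$. Let $c_j=\langle y,n_{j,a_j}\rangle$ and $g=\sum_jc_jn_{j,a_j}$. By (2),
$$\Gamma=\sum_jc_j^2=\langle y,g\rangle=\langle y,Sy\rangle\le b .$$
Hence $\langle y,B^{-1}y\rangle\le1+b/\lambda$. Also $\langle g,Bg\rangle\le\Gamma(1+\xi)$, using $B\preceq I$ for the diagonal terms and Cauchy–Schwarz for the others. Since $\Gamma^2\le\langle y,B^{-1}y\rangle\langle g,Bg\rangle$, we obtain
$$\Gamma\le(1+b/\lambda)(1+\xi).$$

For $i\ne j$, the indices $a_i$ and $a_j$ are independent. Summing over the eigenvalues $\sigma$ of $S$ gives
$$\mathbb E\,\xi^2\le\frac{\operatorname{tr}(SBSB)}{t^2}=\frac1{t^2}\sum_\sigma\frac{\sigma^2}{(1+\sigma/\lambda)^2}\le\frac{\lambda\operatorname{tr}S}{4t^2}\le\frac{\lambda b}{4t}.$$
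Therefore
$$\mathbb E\ln\max(1,\Gamma)\le\frac b\lambda+\frac12\sqrt{\frac{\lambda b}t}=\frac32\Bigl(\frac{b^2}t\Bigr)^{1/3}.\qquad\square$$

### A.2 A large vocabulary forces a collision

**Proposition A.1.** Consider a gated code of depth $K\ge1$ over $q$ words. Let $t\ge1$ be an integer and put $\gamma=(b^2/t)^{1/3}$. If
$$q>2^{1+wK}\,(4bK)^{btK/2}\,b^{wK(K+1)/4},$$
then $m_{\rm rep}\le1000\,(K+1)^2e^{6K\gamma}\,b^{-K}$.

*Proof.* Multiply each $z_v$ and $U_v$ by the ordered product of the roles on the path from the root to $v$. This preserves $y$ and turns every role in (1) into the identity. We assume this has been done.

*Step 1: a linear map for each node.* Draw the caption uniformly at random. Independently, for each internal node $v$ and each slot $j$, draw $t-1$ further uniform phrases at $vj$. Call the vectors of these phrases the *copies at $v$*. Put $\theta=(bK)^{-1/2}$. Starting from $L_{\rm root}=I$, define
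$$H_{vj}=L_v\bigl(U_v+\operatorname{span}\{z_{vi}:i\ne j\}\bigr),\qquad G_{vj}=H_{vj}+L_v\operatorname{span}\{\text{copies at }v\},$$
$$J_{vj}=(I-P_{G_{vj}})+\theta\,(P_{G_{vj}}-P_{H_{vj}}),\qquad L_{vj}=J_{vj}L_v .$$
Thus $J_{vj}$ annihilates at most $w$ dimensions and multiplies at most $bt$ others by $\theta$. Induction from the root gives two facts.

- (a) $L_v$ depends only on the words outside the subtree of $v$ and on the copies at strict ancestors of $v$. Likewise, $H_{vj}$ and $G_{vj}$ do not depend on the words below $vj$. This uses that each sibling's vector depends only on its own phrase.
- (b) $L_vy$ is a scalar multiple of $L_vz_v$. Indeed, (1) gives $L_{vj}z_v=\alpha_{v,j}L_{vj}z_{vj}$.

*Step 2: decay along a path.* Condition on the data that determine $L_v$ in (a). The vectors $L_vz_{vj}$ and the images of the copies at $v$ then satisfy the hypotheses of Lemma 3.1, with $U=L_vU_v$. Let $\Gamma_v$ be the resulting quantity. By (b), $L_vy$ lies in the space $F$ of the lemma. Moreover,
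$$\|L_{vj}y\|^2\le\operatorname{dist}(L_vy,G_{vj})^2+\theta^2\|L_vy\|^2 .$$
With $\sigma_v=\max(1,\Gamma_v)+1/K$, it follows that
$$\sum_j\|L_{vj}y\|^2\le\sigma_v\|L_vy\|^2,\qquad \mathbb E\ln\sigma_v\le\tfrac32\gamma+\tfrac1K .$$

Let $\Pi_v$ be the product of $\sigma_u$ over the strict ancestors $u$ of $v$. The first inequality shows that $\|L_vy\|^2/\Pi_v$ sums to at most $1$ over each level. Choose an independent uniform root-to-leaf path $v_0,\dots,v_K$. Then
$$\mathbb E\sum_{k=0}^K\frac{b^k\|L_{v_k}y\|^2}{\Pi_{v_k}}\le K+1,\qquad \mathbb E\ln\Pi_{v_K}\le\tfrac32K\gamma+1 .$$
Both random variables are nonnegative. By Markov's inequality, with probability at least $1/2$ neither exceeds four times its bound. Since $\Pi_{v_k}\le\Pi_{v_K}$, on this event
$$\|L_{v_k}y\|^2\le Rb^{-k}\quad(0\le k\le K),\qquad R=4(K+1)e^{4+6K\gamma}. \tag{3}$$

By averaging, we can fix the path, the copies and all words except the one at $v_K$ so that (3) holds for at least $q/2$ values of that word. Call these values *good*. By (a), the objects
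$$L_k=L_{v_k},\qquad H_k=H_{v_{k+1}},\qquad G_k=G_{v_{k+1}},\qquad J_k=J_{v_{k+1}}$$
are now fixed.

*Step 3: one ellipsoid for all good words.* We have $H_k\subseteq G_k\subseteq\operatorname{range}L_k$, and consequently
$$\operatorname{range}L_{k+1}\subseteq\operatorname{range}L_k\cap H_k^\perp .$$
So $H_i$ is orthogonal to $G_k$ for all $k>i$, and to $\operatorname{range}L_K$.

For $0\le k<K$ put $\tau_k=b^{-(K-k)/2}$ and $\tilde J_k=J_k+\tau_kP_{H_k}$. Each $\tilde J_k$ fixes $H_i$ pointwise for $i<k$. Induction on $k$ therefore gives
$$\tilde J_{k-1}\cdots\tilde J_0\,y=L_ky+\sum_{i<k}\tau_iP_{H_i}L_iy,$$
and the summands are mutually orthogonal. Let $\Psi=\tilde J_{K-1}\cdots\tilde J_0$. By (3), every good word satisfies
$$\|\Psi y\|^2\le\rho^2:=(K+1)Rb^{-K}. \tag{4}$$

Let $W=\sum_kG_k$, which has dimension $d\le K(w+bt)$. The map $\Psi$ is a contraction, preserves $W$, and is the identity on $W^\perp$. Multiplying the eigenvalues of its factors gives
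$$\det(\Psi|_W)\ge\theta^{btK}\prod_{k<K}\tau_k^{\,w}=\theta^{btK}\,b^{-wK(K+1)/4}.$$

*Step 4: packing.* Suppose that the root vectors of the good words are pairwise more than $3\rho$ apart. By (4), their components in $W^\perp$ have norm at most $\rho$. Their projections to $W$ are thus more than $\sqrt5\,\rho>2\rho$ apart, so the balls of radius $\rho$ in $W$ around these projections are disjoint. The map $\Psi$ sends every such ball into the ball of radius $2\rho$ about $0$. Comparing volumes,
$$\frac q2\le\frac{2^d}{\det(\Psi|_W)}\le2^{wK}(4bK)^{btK/2}\,b^{wK(K+1)/4},$$
which contradicts the hypothesis. Hence some replacement has margin at most $9\rho^2/2$. Since $18e^4<1000$, this is the stated bound. $\square$

### A.3 Proof of Theorem 3.2

Take $t=\lceil K^{3/4}\rceil$ in Proposition A.1. The base-$b$ logarithm of its threshold is $wK^2/4+O(wK+K^{7/4}\log 2K)$, and $K\gamma=O(K^{3/4})$. So there is a constant $C_0$ such that every gated code of depth $K\ge1$ over $q$ words satisfies
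$$\log_bq\ge w\bigl(K^2/4+C_0K^{9/5}\bigr)\quad\Longrightarrow\quad m_{\rm rep}\le b^{-K+C_0K^{4/5}}. \tag{5}$$

Let $\kappa$ be $\kappa_{\rm swap}$ or $\kappa_{\rm rep}$, and set $K=\lfloor\kappa-4(C_0+1)\kappa^{4/5}\rfloor$. If $K<1$, the theorem follows from $m\le2$ once $C$ is large enough. Otherwise $K^2\le\kappa\bigl(\kappa-4(C_0+1)\kappa^{4/5}\bigr)$, and so
$$w\bigl(K^2/4+C_0K^{9/5}\bigr)+K\le w\kappa^2/4. \tag{6}$$

*Swaps.* Here $w\kappa^2/4=D$, so $K\le D$. At each node of depth $K$, allow only the $q=b^{D-K}$ phrases with a single $1$ and all other words $0$. Regard these phrases as words. The top $K$ levels then form a gated code in which every replacement is a swap of the original caption. By (6), the hypothesis of (5) holds.

*Replacements.* Here $K\le\kappa\le D$ and $w\kappa^2/4\le\log_bQ$. Below each node of depth $K$, let the first word vary and fix the others. By (6), we may apply (5) with $q=Q$.

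In both cases $m\le b^{-K+C_0K^{4/5}}\le b^{-\kappa+C(1+\kappa^{4/5})}$. $\square$

## B The construction

### B.1 The checksum

We work with polynomials in $X$ whose coefficients are integers modulo $b$. Let $\operatorname{ord}f$ be the index of the lowest nonzero coefficient of $f$. For a word $x$, let $\bar x$ be the polynomial whose coefficients are the binary digits of $x$. If $x\ne x'$, the lowest nonzero coefficient of $\delta=\bar x'-\bar x$ is $\pm1$. Hence $\operatorname{ord}(f\delta)=\operatorname{ord}f+\operatorname{ord}\delta$ for every $f\ne0$, even when $b$ is composite.

Let $v$ have height $\ell$. For a leaf $i$ below $v$, let $x_i$ be its word, and let $i_n\in[b]$ be the slot that leads toward $i$ from its ancestor of height $n$. Define
$$f_{v,i}=1+\sum_{n=1}^{\ell}i_nX^n,\qquad s_v=\sum_i\bar x_i,\qquad h_v=\sum_if_{v,i}\,\bar x_i .$$
The pair $(s_v,h_v)$ is the *checksum*. It is determined by the children's checksums:
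$$s_v=\sum_js_{vj},\qquad h_v=\sum_j\bigl(h_{vj}+jX^\ell s_{vj}\bigr). \tag{7}$$
The degree of $h_v$ is less than $\Lambda=D+\lceil\log_2Q\rceil$.

Put $d_k=\lfloor(K-k)/2\rfloor$, so that $\sum_{k<K}d_k=\lfloor K^2/4\rfloor$. By hypothesis, we can assign each index $0\le n<\Lambda$ a depth $k(n)<K$ so that $k(n)$ is non-increasing in $n$ and depth $k$ receives at most $wd_k$ indices. The *message* of a node $v$ of depth $k<K$ is the list of coefficients of $h_v$ assigned to depth $k$.

**Lemma B.1.** A swap or replacement within the phrase at $v$ changes $h_v$. Every swap or replacement of a caption changes the message of some node.

*Proof.* Suppose the word at leaf $i$ changes from $x$ to $x'$. Put $\delta=\bar x'-\bar x$ and $n_1=\operatorname{ord}\delta$.

A replacement changes $h_v$ by $f_{v,i}\delta$ at every ancestor $v$ of $i$. This polynomial has order $n_1$, so the message of the ancestor at depth $k(n_1)$ changes.

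For a swap with leaf $i'$, let $a$ be the lowest common ancestor. At ancestors of $i$ strictly below $a$, the change again has order $n_1$. At $a$ and every node above it, the change is the same nonzero polynomial $(f_{a,i}-f_{a,i'})\delta$, which has some order $n_2>n_1$. If $k(n_2)$ is at most the depth of $a$, the ancestor at depth $k(n_2)$ changes its message. Otherwise $k(n_1)\ge k(n_2)$ exceeds the depth of $a$, and the ancestor of $i$ at depth $k(n_1)$ does. $\square$

For replacements alone, let the checksum be the digitwise sum modulo $b$ of the base-$b$ expansions of the words. It has $\Lambda=\lceil\log_bQ\rceil$ digits, which we assign to depths as before. A replacement changes the same digits at every ancestor, so it changes a message.

### B.2 The lower levels

Nodes of height at most $D-K$ need only transmit their checksums. Their vectors lie in a plane, which we identify with $\mathbb C$. The role of slot $0$ is conjugation, that is, the sign vector $(1,-1)$. The other roles are the identity. We pool with weights $(a,1,\dots,1)$, where $a\in\mathcal I=[1-\frac1{2K},1]$, and normalize.

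If every child has angle $\phi\in(0,\pi/2)$, the parent has angle
$$\arctan\Bigl(\frac{b-1-a}{b-1+a}\tan\phi\Bigr),$$
which is strictly decreasing in $a$. Put $\phi_0=\pi/4$. Let $\phi_\ell\in(0,\pi/2)$ be this angle when $\phi=\phi_{\ell-1}$ and $a$ is the midpoint of $\mathcal I$. The endpoints of $\mathcal I$ then give angles strictly on either side of $\phi_\ell$.

By continuity and the intermediate value theorem, one $\varepsilon>0$ has the following property at all of the finitely many heights. Whenever the children's angles are within $\varepsilon$ of $\phi_{\ell-1}$, every angle within $\varepsilon$ of $\phi_\ell$ is attained by some $a\in\mathcal I$.

Give each possible checksum at height $\ell$ its own angle within $\varepsilon$ of $\phi_\ell$. At height $0$ this defines the fillers. An internal node reads its children's checksums from their angles, computes its own checksum, and chooses $a$ to produce the corresponding angle.

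### B.3 The top levels

Let $b'\le2b-2$ be the least power of two with $b'\ge b$. The ambient space is
$$(\mathbb R^2\oplus B_0\oplus\dots\oplus B_{K-1})\otimes(\mathbb R^{b'})^{\otimes K},\qquad B_k\cong\mathbb R^r,$$
with the last $K$ factors numbered $0,\dots,K-1$. Let $V_k$ consist of the vectors that are constant along factors $0,\dots,k-1$ and have no component in $B_0,\dots,B_{k-1}$. We identify the plane of B.2 isometrically with $V_K=\mathbb R^2\otimes\mathbf 1$. Conjugation is still multiplication by a sign vector.

At depth $k<K$, the role of slot $j$ is row $j$ of a Hadamard matrix of order $b'$, read along factor $k$. The correction space is $B_k\otimes\mathbf 1$. The images of $V_{k+1}$ under the $b$ roles, together with the correction space, are mutually orthogonal subspaces of $V_k$. A unit vector $\alpha\in\mathbb R^{b+r}$ specifies $b$ weights and the $r$ coordinates of a correction in an orthonormal basis. Applied to unit children in $V_{k+1}$, it yields a unit vector $z_v\in V_k$.

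Let $\bar\alpha=b^{-1/2}(1,\dots,1,0,\dots,0)$, with $b$ ones, and let $\eta=1/(4K\sqrt b)$. The space $\bar\alpha^\perp$ has dimension $w$. In its ball of radius $\eta$, take a maximal set of points at mutual distance at least $\eta b^{-d_k}$. Balls of that radius around these points cover the ball, so there are at least $b^{wd_k}$ points. Give each message at depth $k$ its own point $g$, and use
$$\alpha=\sqrt{1-\|g\|^2}\;\bar\alpha+g .$$
Each of the $b$ weights is within $2\eta=b^{-1/2}/(2K)$ of $b^{-1/2}$. The weights are positive and the subspaces are orthogonal, so $z_v$ determines its children's vectors and hence its checksum. Properties 1–3 of Theorem 4.1 now hold at all levels.

For two captions, orthogonality gives the exact identity
$$1-\langle z_v,z_v'\rangle=\tfrac12\|\alpha-\alpha'\|^2+\sum_{j\in[b]}\alpha_j\alpha_j'\bigl(1-\langle z_{vj},z_{vj}'\rangle\bigr),$$
in which every term is nonnegative. By Lemma B.1, an edit changes the message of a node at some depth $k<K$. The first term at that node is at least $\frac12\eta^2b^{-2d_k}$. Applying the identity along its path to the root,
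$$1-\langle y,y'\rangle\ \ge\ b^{-k}\Bigl(1-\frac1{2K}\Bigr)^{2k}\cdot\frac{\eta^2b^{-2d_k}}2\ \ge\ \frac{\eta^2b^{-K}}8=\frac{b^{-K}}{128\,bK^2}.$$
This proves Theorem 4.1. $\square$

### B.4 The corollaries

*Proof of Corollary 4.2.* Theorem 3.2 gives the lower bounds on the exponents. For the upper bounds, put $K=\lceil2\sqrt{\Lambda/w}\rceil+1$, where $\Lambda$ is the relevant checksum length from B.1. Then $w\lfloor K^2/4\rfloor\ge\Lambda$.

If $K\le D$, apply Theorem 4.1. If $K>D$, use the tensor-product code $y=b^{-D/2}\sum_ie_i\otimes e_{x_i}$, whose swap and replace margins are $2b^{-D}$ and $b^{-D}$. In either case the exponent is at most $K'+O(\log 2K')$, where $K'=\min(K,D)$.

For swaps, $\Lambda-D\le2D^{9/10}$ gives $K\le2\sqrt{D/w}+2(D/w)^{2/5}+2$. For replacements, $K'\le\kappa_{\rm rep}+4$. $\square$

*Proof of Corollary 4.3.* The floor is $\nu b^{-D_0}$, so Theorem 3.2 gives $2\sqrt{D^*/w}\le(1+o(1))D_0$.

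Conversely, take $K=\lfloor D_0-3\log_bD_0\rfloor$ and $D=w\lfloor K^2/4\rfloor-\lceil\log_2Q\rceil$. For large $N$ we have $K\le D$, and Theorem 4.1 gives margin at least $D_0/(128b\sqrt N)>\nu/\sqrt N$. Since $2b-2<b^2$, the dimension is eventually at most $b^{2K}\le N$, and we pad with zeros. $\square$

## C The stable version

We prove Proposition 4.4. Its hypothesis implies $K\ge2$. Since $Q=2$, the sum $s_v$ is the constant coefficient of $h_v$, and $h_v$ has $D+1$ coefficients.

*Registers.* Give every node, including each leaf, registers $(j,p)$ for $1\le j\le b-1$ and $1\le p\le K/2$. Each holds a digit $d_{j,p}\in[b]$. Register $(1,1)$ always holds $s_v$. Every other register $(j,p)$ has a fixed cyclic list of $K-2p+1$ coefficient indices. At a node $v$ of height $\ell$, it holds the coefficient of $h_v$ named by entry $\ell$ of this cyclic list. The lists have total length $(b-1)\lfloor K^2/4\rfloor-(K-1)\ge D+1$, so we choose them to cover all indices.

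Say that register $(j,p)$ of a node $k\ge0$ levels below $v$ is *visible from $v$* if $k+2p\le K$. We claim that the visible registers determine $h_v$.

If $v$ has height at most $K-2$, they include all its words. Otherwise, take an index $n$ in the list of register $(j,p)$. For some $k\le K-2p$, every node $u$ that is $k$ levels below $v$ holds coefficient $n$ of $h_u$ in that register. The sums $s_u$ are visible too. Iterating (7) recovers coefficient $n$ of $h_v$, which proves the claim.

*The code.* Put $\beta=b+1/K$ and
$$\pi_{v,j}=\frac1b\Bigl(1+\frac1{bK}\sum_pd_{j,p}\beta^{-p}\Bigr)\quad(j\ge1),\qquad \pi_{v,0}=1-\sum_{j\ge1}\pi_{v,j}.$$
All these weights lie within a factor $1\pm1/K$ of $1/b$. Extend the tree below its leaves with weights $1/b$. For $\omega\in[b]^K$, let $\mu_v(\omega)$ be the product of the weights along the path $\omega$ starting at $v$. Then
$$\mu_v=\sum_j\pi_{v,j}A_j\mu_{vj},\qquad A_je_{\omega_1\dots\omega_K}=e_{j\omega_1\dots\omega_{K-1}} .$$
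Thus $z_v=\mu_v/\|\mu_v\|$ is a gated code of rank zero. Each $\mu_v(\omega)$ lies between $b^{-K}/4$ and $e\,b^{-K}$, so every coordinate of $z_v$ is $\Theta(b^{-K/2})$.

*Separation.* Let $u$ be reached from $v$ by a path $\omega$ of length $k<K$. Write $Z(\omega)$ for the sum of the coordinates of $z_v$ with prefix $\omega$. Then
$$\pi_{u,j}=Z(\omega j)/Z(\omega),\qquad Z(\omega)=\Theta(b^{K/2-k}).$$
Between two phrases, each of these sums changes by at most $b^{(K-k)/2}\|z_v-z_v'\|$. Hence
$$|\pi_{u,j}-\pi_{u,j}'|\le Cb^{k/2}\|z_v-z_v'\|. \tag{8}$$

If $h_v\ne h_v'$, some visible register $(j,p)$ of some node $u$ differs. For this $u$ and $j$, take the least $p$ at which the digits differ. That register is also visible, and
$$|\pi_{u,j}-\pi'_{u,j}|\ge\frac{\beta^{-p}}{b^2K}\Bigl(1-\frac{b-1}{\beta-1}\Bigr)\ge\frac{b^{-p}}{e\,b^3K^2}.$$
Together with (8) and $k+2p\le K$, this gives $\|z_v-z_v'\|\ge cb^{-K/2}/K^2$. Every edit within the phrase changes $h_v$ by Lemma B.1, so the margin bound follows. $\square$

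## D Constant weights

We prove Proposition 5.1. First, each node has a distribution on phrases under which its vector has mean zero. At the leaves this is the hypothesis. At an internal node, draw the children independently from such distributions. The unnormalized sum $p$ has mean zero, and reweighting the distribution by $\|p\|$ gives $p/\|p\|$ mean zero.

Now fix an internal node $v$ and choose the slot $j$ with least $|a_{v,j}|$. Take an edit within that child, and let $g=1-\langle z_{vj},z_{vj}'\rangle\le2$. Draw the other children independently with mean zero. The two unnormalized sums satisfy
$$\|p-p'\|^2=2a_{v,j}^2\,g,\qquad \mathbb E\bigl(\|p\|^2+\|p'\|^2\bigr)=2\sum_ia_{v,i}^2\ge2b\,a_{v,j}^2 .$$
For some choice of the other children, therefore,
$$\frac{2\langle p,p'\rangle}{\|p\|^2+\|p'\|^2}=1-\frac{\|p-p'\|^2}{\|p\|^2+\|p'\|^2}\ge1-\frac gb\ge0 .$$
Since $2\|p\|\|p'\|\le\|p\|^2+\|p'\|^2$, the cosine of $p$ and $p'$ is also at least $1-g/b$. So if every child of $v$ has an edit of margin at most $g$, then $v$ has an edit of the same type with margin at most $g/b$.

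Among any $Q$ unit vectors, two have inner product at least $-1/(Q-1)$. This starts the induction for replacements at the leaves with $g\le Q/(Q-1)$. For swaps, start at height $1$ with $g\le2$. The tensor-product code whose fillers form a regular simplex attains the replace bound. $\square$
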